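\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A short proof of asymptotic normality for the dimension test of random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random geometric graph joins those pairs of random points that lie close together in an $m$-dimensional space. Yuan and Yu proposed a test of whether $m$ has a given value, based on the numbers of triangles and two-edge paths. They proved that the test statistic is asymptotically standard normal under the null hypothesis, by checking the conditions of a central limit theorem for degenerate U-statistics with varying kernel. In this paper, we prove the same theorem, under the same assumptions, by a short counting argument. We compute the moments of the triangle--path contrast directly, and two elementary inequalities show that only the Gaussian pairings contribute. The only limit theorem we quote, apart from Slutsky's, is the classical method of moments. The two lemmas behind the proof also give the consistency of the variance estimator and the power of the test.
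\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} 62E20, 60F05, 05C80.

\noindent\textbf{Keywords and phrases:} random geometric graph, dimension test, method of moments.

\section{Introduction}

In many networks, two nodes with a common neighbor are unusually likely to be adjacent. Random geometric graphs (RGGs) explain this by giving each node a hidden position and joining nodes whose positions are close \cite{P03}. They have been fitted, for example, to protein interaction data \cite{HRP08}.

Since the positions are hidden, the dimension of the space has to be inferred from the graph. Triangles are informative for this purpose, because two neighbors of a node are less likely to be adjacent when the dimension is higher. For example, \cite{BDER16} uses signed triangles to detect high-dimensional geometry, and \cite{ADL23} constructs consistent estimators of a fixed dimension.

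Yuan and Yu \cite{YY25} gave a test for a specified dimension on the torus. Their main theorem states that the test statistic has a standard normal limit under the null hypothesis. Their proof, the only one we know of, rests on a central limit theorem for degenerate U-statistics \cite[Lemma B.4]{FL96}, which extends a theorem of Hall \cite{H84}. To apply it, they bound the fourth moment of a projection of the kernel and the mean square of a convolution of that projection, the latter through sixteen terms. Further case analysis handles the five subgraph counts in the variance estimator.

In this paper, we give a direct proof. It uses no limit theorem for U-statistics or martingales and no Hoeffding decomposition, so the conditions above never arise. A single estimate, (\ref{key}) below, treats all moments at once, and each of the two assumptions of the theorem controls one factor in it. The variance estimator is treated as one sum.

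\vskip 5mm
\noindent
{\bf Notation:} Limits are taken as $n\to\infty$, and $\Rightarrow$ denotes convergence in distribution. The symbols $O,o,\Theta,\omega,O_P$ have their usual meanings and refer to absolute values. Implied constants never depend on $n$. A sum over $i\neq j\neq k$, or over $i\neq j\neq k\neq l$, runs over ordered tuples of pairwise distinct elements of $[n]=\{1,\dots,n\}$. A \emph{triple} is a three-element subset of $[n]$. We identify a graph with its adjacency matrix $A$ and write $A[V]$ for the subgraph induced on $V\subseteq[n]$.

\section{The hypotheses and the test}

We first recall the setting of \cite{YY25}. The three results stated in this section are from that paper, and Section \ref{proofs} proves them from the definitions.

\begin{Definition}
Fix a positive integer $m$ and let $0\le r_n\le 1/2$. Let $X_1,\dots,X_n$ be independent uniform points of the torus $(\mathbb{R}/\mathbb{Z})^m$, represented by $[0,1)^m$ with the distance
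\[
d(x,y)=\max_{1\le k\le m}\min\{|x_k-y_k|,\,1-|x_k-y_k|\}.
\]
We write $A\sim\mathcal{G}_n(m,r_n)$ if $A_{ii}=0$ and $A_{ij}=I[d(X_i,X_j)\le r_n]$ for $i\neq j$.
\end{Definition}

For a given positive integer $m_0$, the hypotheses are
\[
H_0: m=m_0,\hskip 1cm H_1: m\neq m_0.
\]
Put $c=(3/4)^{m_0}$. The test compares triangles with two-edge paths through
\[
D_n=\sum_{i\neq j\neq k}A_{ij}A_{jk}A_{ki}-c\sum_{i\neq j\neq k}A_{ij}A_{ik}.
\]

\begin{Proposition}\label{prop}
Let $A\sim\mathcal{G}_n(m,r_n)$, where $r_n=o(1)$ and $nr_n^m=\omega(1)$. Then
\[
D_n=n(n-1)(n-2)\,r_n^{2m}\,(3^m-4^mc)+O_P\big(n^2r_n^{3m/2}\big).
\]
\end{Proposition}

The leading term vanishes exactly when $H_0$ holds. The size of the fluctuations is estimated by
\begin{equation}\label{sigmahat}
\hat\sigma_{n2}^2=(36-24c)S_1+(16c^2-48c)S_2+8c^2S_3+4c^2S_4+8c^2S_5,
\end{equation}
where, with all sums taken over $i\neq j\neq k\neq l$,
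\begin{align*}
S_1&=n^{-4}\sum A_{ij}A_{jk}A_{kl}A_{li}A_{ik}, &
S_2&=n^{-4}\sum A_{ij}A_{jk}A_{ki}A_{il},\\
S_3&=n^{-4}\sum A_{ij}A_{ik}A_{il}, &
S_4&=n^{-4}\sum A_{ij}A_{jk}A_{kl}A_{li},\\
S_5&=n^{-4}\sum A_{ij}A_{jk}A_{kl}.
\end{align*}
We shall see that $\hat\sigma_{n2}^2>0$ with probability tending to one. The test statistic below may be given any value when this fails. The main theorem is the following.

\begin{Theorem}\label{thm1}
Let $A\sim\mathcal{G}_n(m,r_n)$, where $r_n=o(1)$ and $nr_n^m=\omega(1)$. If $H_0$ holds, then
\[
\frac{\sqrt2\,D_n}{n^2\hat\sigma_{n2}}\Rightarrow N(0,1).
\]
\end{Theorem}

To prove it, we expand $\E[D_n^q]$ as a sum over lists of $q$ triples. By translation invariance, a list contributes only if each triple shares at least two nodes with the others. Such a list has at most $2q$ nodes and at most $q/2$ components. The assumption $nr_n^m=\omega(1)$ makes lists with fewer nodes negligible, and $r_n=o(1)$ does the same for lists with fewer components. What remains is a sum over pairings.

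The tools have a long history. Showing that pairings dominate the moments is the method of Ruci\'nski \cite{R88} for subgraph counts in Erd\H{o}s--R\'enyi graphs; see also \cite[Chapter 6]{JLR00}. For geometric statistics, the closest precedent is the treatment of kernels of order two by Jammalamadaka and Janson \cite{JJ86}. Higher orders are treated in \cite{BG92,DP19} through the Hoeffding components. The cumulant method of \cite{LP25} also sums over overlap patterns, and \cite{HNS26} studies a triangle--path contrast on manifolds. In those two papers a nondegenerate normal limit requires a nonconstant first projection, which $D_n$ does not have. The independence of the edges of a forest on the torus is well known; see, for example, \cite{BB23,BGPS25}. From \cite{YY25} we take the kernel (\ref{h}), the quantity $\sigma_{n2}^2$ with its expansion into five subgraph densities, and the idea of bounding it below using nonadjacent pairs. Our contribution is the direct count in (\ref{vs}) and (\ref{key}), and the resulting short proof.

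By Theorem \ref{thm1}, a test of asymptotic level $\alpha$ rejects $H_0$ when the absolute value of the statistic reaches the $1-\alpha/2$ quantile of $N(0,1)$. The next theorem shows that its power tends to one.

\begin{Theorem}\label{thm2}
Let $A\sim\mathcal{G}_n(m,r_n)$, where $r_n=o(1)$ and $nr_n^m=\omega(1)$. If $H_1$ holds, then there is a deterministic sequence $a_n=\Theta(n\sqrt{r_n^m})$ such that
\[
\frac{\sqrt2\,D_n}{n^2\hat\sigma_{n2}}=a_n+O_P(1).
\]
\end{Theorem}

Simulations and real data applications of the test can be found in \cite{YY25}.

\section{Proof of main results}\label{proofs}

Let $p=(2r_n)^m$ be the probability of an edge. The assumptions say that
\[
p\to0\qquad\text{and}\qquad np\to\infty.
\]
We take $n$ so large that $r_n\le1/4$ and $np\ge1$. For a triple $T=\{i,j,k\}$, define
\begin{equation}\label{h}
h_T=h_{ijk}=6A_{ij}A_{jk}A_{ki}-2c\,(A_{ij}A_{ik}+A_{ij}A_{jk}+A_{ik}A_{jk}).
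\end{equation}
Then $D_n=\sum_T h_T$ and $|h_T|\le6$, and $h_T=0$ unless $A[T]$ is connected. We begin with two lemmas.

\begin{Lemma}\label{lem1}
Let $V\subseteq[n]$ have $v\ge1$ elements.
\begin{enumerate}
\item[(a)] If $W\subseteq[n]$ and $|V\cap W|\le1$, then $A[V]$ and $A[W]$ are independent.
\item[(b)] For $1\le s\le v$, the probability that $A[V]$ has at most $s$ components is at most $2^{\binom v2}p^{v-s}$.
\end{enumerate}
\end{Lemma}

\noindent
{\bf Proof of Lemma \ref{lem1}:}
(a) Choose $i\in V$ with $V\cap W\subseteq\{i\}$. Condition on $X_i$ and on all points with index outside $V$; this determines $A[W]$. Whatever their values, the differences $X_j-X_i$, $j\in V\setminus\{i\}$, are independent and uniform on the torus. These differences determine $A[V]$.

(b) A graph on $V$ with at most $s$ components contains a forest with $v-s$ edges. In a forest, the edge at a leaf shares at most one node with the union of the other edges. By (a) and induction, a given forest with $v-s$ edges is therefore present with probability $p^{v-s}$. There are at most $2^{\binom v2}$ forests on $V$. \qed

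\begin{Lemma}\label{lem2}
Fix $t\ge2$. For each $t$-tuple $J$ of distinct nodes, let $Y_J$ be a function of $A[J]$ that vanishes unless $A[J]$ is connected. If all $|Y_J|$ are bounded by one constant, then
\[
\Var\Big(\sum_JY_J\Big)=O\big(n^{2t-2}p^{2t-3}\big).
\]
\end{Lemma}

\noindent
{\bf Proof of Lemma \ref{lem2}:}
By Lemma \ref{lem1}(a), $\Cov(Y_J,Y_K)=0$ unless $J$ and $K$ together cover $v\le2t-2$ nodes. In that case $Y_JY_K=0$ unless $A[J\cup K]$ is connected, so Lemma \ref{lem1}(b) gives
\[
|\Cov(Y_J,Y_K)|\le\E|Y_JY_K|+\E|Y_J|\,\E|Y_K|=O(p^{v-1}+p^{2t-2})=O(p^{v-1}).
\]
There are $O(n^v)$ such pairs, and $n^vp^{v-1}$ is largest at $v=2t-2$. \qed

\subsection{Proof of Proposition \ref{prop}}

The event $A_{12}=A_{13}=1$ has probability $p^2$. Given this event, $X_2-X_1$ and $X_3-X_1$ are independent and uniform on $[-r_n,r_n]^m$. On this cube $d$ is the ordinary maximum distance, since $r_n\le1/4$. Two independent uniform points of $[-r_n,r_n]$ are within $r_n$ of each other with probability $3/4$. Hence $\E[A_{12}A_{23}A_{31}]=(3/4)^mp^2$, and
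\begin{equation}\label{mean}
\E[h_T]=6p^2\big((3/4)^m-c\big)=6r_n^{2m}(3^m-4^mc).
\end{equation}
Summing over the $\binom n3$ triples shows that the stated leading term is $\E[D_n]$. Lemma \ref{lem2} with $t=3$ and $Y_{(i,j,k)}=h_{ijk}/6$ gives $\Var(D_n)=O(n^4p^3)$. The result follows from Chebyshev's inequality. \qed

\subsection{Proof of Theorem \ref{thm1}}

Let $\sigma_{n2}^2=\E[h_{123}h_{124}]$. We find the order of $\sigma_{n2}^2$, show that $\hat\sigma_{n2}^2$ estimates it, and compute the moments of $D_n$. Only the last step uses $H_0$.

\medskip
\noindent\textbf{Step 1: the order of $\sigma_{n2}^2$.}
The event $r_n<d(X_1,X_2)\le3r_n/2$ has probability $(3^m-2^m)r_n^m\ge r_n^m$. On this event $h_{123}=-2cA_{13}A_{23}$, and the balls of radius $r_n$ around $X_1$ and $X_2$ overlap in volume at least $(r_n/2)^m$. Since $h_{123}$ and $h_{124}$ are i.i.d.\ given $X_1,X_2$,
\[
\sigma_{n2}^2=\E\Big[\big(\E[h_{123}\mid X_1,X_2]\big)^2\Big]\ge4c^2(r_n/2)^{2m}r_n^m.
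\]
Lemma \ref{lem1}(b) with $v=4$ and $s=1$ gives the matching upper bound. Thus
\begin{equation}\label{order}
\sigma_{n2}^2=\Theta(p^3).
\end{equation}

\medskip
\noindent\textbf{Step 2: the variance estimator.}
For given $i,j$, put $u_k=A_{ik}A_{jk}$ and $w_k=A_{ik}+A_{jk}$, so that $h_{ijk}=(6A_{ij}-2c)u_k-2cA_{ij}w_k$. Since $A_{ij}^2=A_{ij}$,
\begin{align*}
h_{ijk}h_{ijl}={}&(36-24c)\,A_{ij}u_ku_l+(4c^2-12c)\,A_{ij}(u_kw_l+w_ku_l)\\
&+4c^2\,u_ku_l+4c^2\,A_{ij}w_kw_l.
\end{align*}
Sum over $i\neq j\neq k\neq l$ and divide by $n^4$. Apart from their coefficients, the four terms become $S_1$, $4S_2$, $S_4$ and $2S_3+2S_5$. So (\ref{sigmahat}) reads
\[
\hat\sigma_{n2}^2=\frac1{n^4}\sum_{i\neq j\neq k\neq l}h_{ijk}h_{ijl}.
\]
This has mean $\sigma_{n2}^2(1+O(1/n))$, and its variance is $O(p^5/n^2)$ by Lemma \ref{lem2} with $t=4$. By (\ref{order}) and Chebyshev's inequality,
\begin{equation}\label{ratio}
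\frac{\hat\sigma_{n2}^2}{\sigma_{n2}^2}=1+O_P\Big(\frac1{n\sqrt p}\Big)=1+o_P(1).
\end{equation}

\medskip
\noindent\textbf{Step 3: the moments of $D_n$.}
Assume $H_0$, so that $\E[h_T]=0$ by (\ref{mean}). Put $b_n=n^2\sigma_{n2}/\sqrt2$. By (\ref{order}), $b_n=\Theta\big((np)^2p^{-1/2}\big)$. Fix an integer $q\ge1$ and expand
\[
\E[D_n^q]=\sum_{(T_1,\dots,T_q)}\E[h_{T_1}\cdots h_{T_q}].
\]
The sum is over ordered lists of triples, and repeated triples count as different members of a list. If some member shares at most one node with the union of the others, then by Lemma \ref{lem1}(a) its factor is independent of the product of the others, and the term is zero. We discard these lists.

View a remaining list as a hypergraph on $V=T_1\cup\dots\cup T_q$, with $v$ nodes and $s$ connected components. Each member has at most one node that lies in no other member. So all but at most $q$ nodes lie in two or more members, and counting incidences gives $3q\ge2v-q$. Also, each component has at least two members. Therefore
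\begin{equation}\label{vs}
v\le2q\qquad\text{and}\qquad s\le q/2.
\end{equation}

If $h_{T_1}\cdots h_{T_q}\neq0$, then every member induces a connected graph, so $A[V]$ has at most $s$ components. By Lemma \ref{lem1}(b), the term is $O(p^{v-s})$. There are $O(n^v)$ lists with $v$ nodes. Hence the lists with given $(v,s)$ contribute to $\E[(D_n/b_n)^q]$ a total of
\begin{equation}\label{key}
O\left(\frac{n^vp^{v-s}}{(np)^{2q}p^{-q/2}}\right)=O\Big((np)^{v-2q}\;p^{q/2-s}\Big).
\end{equation}
Since $np\to\infty$ and $p\to0$, (\ref{vs}) shows that this tends to zero unless $v=2q$ and $s=q/2$. There are boundedly many pairs $(v,s)$, so $\E[(D_n/b_n)^q]\to0$ for odd $q$.

Now let $q$ be even, $v=2q$ and $s=q/2$. Each component then has exactly two members. They share at least two nodes and so cover at most four, and $v=4s$ forces exactly four. Thus the lists in question are those made of $q/2$ node-disjoint pairs of the form $\{i,j,k\},\{i,j,l\}$ with $k\ne l$. By independence, each has $\E[h_{T_1}\cdots h_{T_q}]=\sigma_{n2}^q$.

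To count them, pair the $q$ positions in one of $(q-1)!!=1\cdot3\cdots(q-1)$ ways. Then choose $(i,j,k,l)$ for each pair, with $k$ in the earlier member and all $2q$ nodes distinct. The order of $i$ and $j$ does not matter, so these lists contribute
\[
(q-1)!!\;\frac{n(n-1)\cdots(n-2q+1)}{2^{q/2}}\;\frac{\sigma_{n2}^q}{b_n^q}\longrightarrow(q-1)!!.
\]

Thus every moment of $D_n/b_n$ converges to the corresponding moment of $N(0,1)$. The method of moments \cite[Example 30.1 and Theorem 30.2]{B95} states that any sequence with this property converges in distribution to $N(0,1)$. By (\ref{ratio}) and Slutsky's theorem,
\[
\frac{\sqrt2\,D_n}{n^2\hat\sigma_{n2}}=\frac{D_n}{b_n}\cdot\frac{\sigma_{n2}}{\hat\sigma_{n2}}\Rightarrow N(0,1).
\]
\qed

\subsection{Proof of Theorem \ref{thm2}}

Steps 1 and 2 hold under $H_1$ as well, so again $b_n=n^2\sigma_{n2}/\sqrt2=\Theta(n^2p^{3/2})$. Put $a_n=\E[D_n]/b_n$. Since $m\neq m_0$, (\ref{mean}) gives $a_n=\Theta(n\sqrt p)$. By Proposition \ref{prop} and (\ref{ratio}),
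\[
\frac{\sqrt2\,D_n}{n^2\hat\sigma_{n2}}=\big(a_n+O_P(1)\big)\big(1+O_P(1/|a_n|)\big)=a_n+O_P(1).
\]
\qed

\end{document}
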